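# SHARP BOUNDS ON MARGIN DISTRIBUTIONS UNDER ARBITRARY RANDOM ENTROPY

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** – Let $F_f$ and $F_{n,f}$ be the true and the empirical distribution functions of a member $f$ of a class whose $L_2(P_n)$-entropy is at most $D^2u^{-\alpha}$. For $\alpha<2$, Koltchinskii (2003) bounded each of them by the other, up to a dilation and a factor $c(\sigma)$, at levels $1/\sigma$ times above a critical one. He asked how fast $c(\sigma)$ can tend to $1$ as $\sigma\to0$. We extend his theorem to all $\alpha>0$ and answer the question. The optimal value of $c(\sigma)-1$ is asymptotic to
$$\sqrt{1+2/\alpha}\,\Big(\frac{2D\sqrt\alpha}{2-\alpha}\Big)^{2/(2+\alpha)}\sqrt\sigma\quad(\alpha<2),\qquad \Big(\frac{D}{\sqrt2}\,\sigma\log\frac1\sigma\Big)^{1/2}\quad(\alpha=2),$$
and it has order $\sigma^{(2+\alpha)/(2+3\alpha)}$ for $\alpha>2$. The upper bounds follow from an inequality that involves only the entropy on the observed sample and assumes nothing about its growth. The main term of this inequality is attained, constant included, for every entropy profile.

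## 1. Introduction

Let $X_1,\dots,X_n$, $n\ge2$, be independent observations with law $P$ on a space $S$, and let $P_n$ be their empirical measure. Let $\mathcal F$ be a class of real measurable functions on $S$, taken countable to avoid questions of measurability. Put
$$F_f(\delta):=P\{f\le\delta\},\qquad F_{n,f}(\delta):=P_n\{f\le\delta\}.$$
We write $H_n(u)$ for the logarithm of the least number of closed $L_2(P_n)$-balls of radius $u$, with arbitrary centers, that cover $\mathcal F$.

When $f$ is the margin of a classifier, it is the small values of $F_f$ that matter. One therefore looks for multiplicative comparisons
$$F_f\Big(\frac\delta c\Big)\le c\Big[F_{n,f}(\delta)\vee\frac\varepsilon\sigma\Big],\qquad F_{n,f}\Big(\frac\delta c\Big)\le c\Big[F_f(\delta)\vee\frac\varepsilon\sigma\Big].\tag{1.1}$$
Under the condition
$$H_n(u)\le D^2u^{-\alpha}\quad\text{for all }u>0,\tag{1.2}$$
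the critical level is $\varepsilon=\varepsilon_{n,\gamma}(\delta):=n^{-1+\gamma/2}\delta^{-\gamma}$, where $\gamma=2\alpha/(2+\alpha)$.

Building on work with Panchenko [13], Koltchinskii [12, Theorem 3] proved (1.1) for $\alpha<2$, and more generally under a bound on Dudley's entropy integral, with $c=c(\sigma)\downarrow1$ as $\sigma\downarrow0$. For $t\ge2\log n$, his inequalities hold for all $f$ and all $\delta$ with $\varepsilon\ge t/n$, outside an event of probability $A(\sigma)e^{-\theta t}$. His proof gives $c(\sigma)=1+O(\sigma^\lambda)$ for some $\lambda>0$. He asked for the largest $\lambda$ compatible with a given power growth of $A(\sigma)$.

Giné and Koltchinskii [9, Section 6] returned to margin distributions by way of ratio-type empirical processes. For $\alpha<2$, the order $\sqrt\sigma$ with an unspecified constant is accessible by their method, or by local Rademacher complexities [2], and we do not claim this order as new. Later work includes relative deviation margin bounds in terms of expected $\ell_\infty$ covering numbers [6], bounds for voting classifiers [11], and uniform convergence at the optimal fat-shattering scale [1]. These papers use other measures of complexity and do not determine the best $c$ in (1.1).

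We show that $A(\sigma)$ can be taken equal to $1$, and we find the optimal order of $c(\sigma)-1$ for every $\alpha>0$. For $\alpha\ge2$ the entropy integral diverges and new orders appear. For $\alpha\le2$ we also find the optimal constant. For $\alpha>2$ we obtain only the order.

These results come from Theorem 3, which holds for every class. If one distribution function is at most $r$ at $a+h$, then the other, at $a$, exceeds $r$ by little more than
$$\frac12\int_0^1 r(1-r)\wedge\inf_{u>0}\Big\{\frac{u^2}{h^2}+\frac{2(H_n(u)+t)}{n\beta^2}\Big\}\,d\beta ,$$
plus a remainder of the order of the infimum at $\beta=1$. This holds uniformly in $f,a,h,r$, with probability at least $1-e^{-t}$. Proposition 1 gives a matching lower bound for every entropy profile.

The proof first reduces the class to a nonrandom net at the critical scale. The approximation error is absorbed by the gap $h$ at a quadratic cost, so finer scales play no role. The same critical scale governs regression beyond the Donsker range [15]. The process on the net is then compared with a Gaussian process, losing only a factor $1+O(\eta)$, and is bounded by means of entropic optimal transport.

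## 2. Main results

Throughout, $C$ denotes numerical constants that may change from line to line. Subscripts indicate dependence on parameters. Define
$$\omega(\sigma):=\begin{cases}\sqrt{1+2/\alpha}\,\big(2D\sqrt\alpha/(2-\alpha)\big)^{2/(2+\alpha)}\sqrt\sigma,&0<\alpha<2,\\[2pt] \big(2^{-1/2}D\,\sigma\log(1/\sigma)\big)^{1/2},&\alpha=2,\\[2pt] \sigma^{(2+\alpha)/(2+3\alpha)},&\alpha>2.\end{cases}$$

**THEOREM 1.** – *Let $\alpha,D>0$. Take any $\kappa>1$ if $\alpha\le2$, and $\kappa$ large enough in terms of $\alpha,D$ if $\alpha>2$. There are $\sigma_0>0$ and $M<\infty$, depending only on $\alpha,D,\kappa$, with the following property. Suppose that (1.2) holds with probability at least $1/2$, and let $t\ge\log n$. Then, with probability at least $1-e^{-t}$, both inequalities (1.1) hold with*
$$\varepsilon=\varepsilon_{n,\gamma}(\delta),\qquad c=1+\kappa\,\omega(\sigma),$$
*for all $f\in\mathcal F$, all $\sigma\le\sigma_0$ and all $\delta>0$ such that $\varepsilon\ge Mt/n$.*

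By Proposition 2, the statement is false for every $\kappa<1$ when $\alpha\le2$. By Proposition 3, the order of $\omega$ is attained for each $\alpha>0$ by a single class.

The next result treats the general setting of [12]. Let $\psi$ be strictly concave and nondecreasing, with $\psi(0)=0$ and with $\psi(x)/x$ decreasing from $\infty$ to $0$. Let $\varepsilon_n^\psi(\delta)$ be the positive root of $\varepsilon\delta\sqrt n=\psi(\delta\sqrt\varepsilon)$.

**THEOREM 2.** – *Suppose that, with probability at least $1/2$,*
$$\int_0^xH_n^{1/2}(u)\,du\le D\psi(x)\quad\text{for all }x>0.\tag{2.1}$$
*Let $t\ge\log n$. With probability at least $1-e^{-t}$, both inequalities (1.1) hold with $\varepsilon=\varepsilon_n^\psi(\delta)$ and $c=1+C(1+D)^2\sqrt\sigma$, for all $f\in\mathcal F$, all $\sigma\in(0,1]$ and all $\delta>0$ such that $\varepsilon\ge t/n$.*

In [12], (2.1) is assumed almost surely with a random $D_n$. Markov's inequality then gives our hypothesis with $D=2\mathbb ED_n$, so Theorem 2 contains Theorem 3 of [12].

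For the general inequality, let $H:(0,\infty)\to[0,\infty]$ be nonincreasing and let $t\ge0$. Put
$$\rho_H(h,\beta):=\inf_{u>0}\Big\{\frac{u^2}{h^2}+\frac{2(H(u)+t)}{n\beta^2}\Big\},\qquad\rho_H(h):=\rho_H(h,1),$$
$$\Lambda_H(v,h):=\frac12\int_0^1v\wedge\rho_H(h,\beta)\,d\beta .$$
These quantities are nonincreasing in $h$, and $\Lambda_H$ is concave and nondecreasing in $v$. A superscript $0$ will mean that $t=0$. Since $\frac12\int_0^\infty v\wedge(x/\beta^2)\,d\beta=\sqrt{vx}$, we have
$$\Lambda_H\le\sqrt{v\rho_H(h)},\qquad\Lambda_H\le\Lambda_H^0+\sqrt{2vt/n},\qquad\rho_H(h)=\rho_H^0(h)+2t/n.\tag{2.2}$$

**THEOREM 3.** – *Let $\eta\in(0,1]$ and $t\ge C\eta^{-1}\log(n/\eta)$. For every $P$ and $\mathcal F$ there is a nonrandom function $q(r,h)\ge0$ such that, with probability at least $1-e^{-t}$, for all $f\in\mathcal F$, $a\in\mathbb R$, $h>0$ and $r\in[0,1]$,*
$$\begin{aligned}P_n\{f<a+h\}\le r&\ \Longrightarrow\ F_f(a)\le r+q(r,h),\\ P\{f<a+h\}\le r&\ \Longrightarrow\ F_{n,f}(a)\le r+q(r,h),\end{aligned}\tag{2.3}$$
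*and*
$$q(r,h)\le(1+\eta)\,\Lambda_{H_n}\big(r(1-r),h\big)+\frac C\eta\,\rho_{H_n}(h).\tag{2.4}$$

The right side of (2.4) is determined by the data. Moreover, since $q$ is nonrandom, any majorant of $H_n$ that is valid with probability greater than $e^{-t}$ may be substituted in (2.4).

## 3. Proofs of the main results

*Proof of Theorem 1.* – Put $H(u)=D^2u^{-\alpha}$, $p=2-\gamma=4/(2+\alpha)$ and $b=(1+2/\alpha)(\alpha D^2)^{p/2}$. Minimizing in $u$ gives
$$\rho^0_H(h,\beta)=b\,\varepsilon_{n,\gamma}(h)\beta^{-p},\qquad\Lambda_H^0(r,h)=rJ\Big(\frac{\rho_H^0(h)}r\Big),\qquad J(x):=\frac12\int_0^11\wedge x\beta^{-p}\,d\beta.\tag{3.1}$$
As $x\to0$, $J(x)$ is asymptotic to $\frac2{2-\alpha}x^{1/p}$, to $\frac x2\log\frac1x$, or to $\frac x{2(1-p)}$, according as $\alpha<2$, $\alpha=2$ or $\alpha>2$. Consequently, if $\kappa>0$ is fixed, $\tau=\kappa\omega(\sigma)$ and $x\sim b\sigma\tau^{-\gamma}$, then as $\sigma\to0$
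$$\begin{aligned}&J(x)/\tau\to\kappa^{-2/p},\quad x/\tau\to0&&(\alpha\le2),\\ &J(x)\asymp x,\quad x/\tau\to b\kappa^{-1-\gamma}&&(\alpha>2).\end{aligned}\tag{3.2}$$

Apply Theorem 3 with $C_\eta t$ in place of $t$, and substitute $H$ in (2.4). Take $c=1+\tau$, $a=\delta/c$ and $h=\delta-a$. Let $r$ be either bracket in (1.1). We may assume that $r\le1$, and it suffices to show that $q(r,h)\le\tau r$.

We have $\rho_H^0(h)/r\le x:=b\sigma(c/\tau)^\gamma$ and $t/(nr)\le\sigma/M$. For $M\ge1$, (2.2) and (3.1) give
$$q(r,h)/r\le(1+\eta)J(x)+Cx/\eta+C_\eta\sqrt{\sigma/M}.$$
In all three cases $\sqrt\sigma=O(\tau)$. If $\alpha\le2$, choose $\eta$ with $(1+\eta)\kappa^{-2/p}<1$. If $\alpha>2$, choose $\eta=1$ and $\kappa$ large. By (3.2), the right side is then below $\tau$ for large $M$ and small $\sigma$. □

*Proof of Theorem 2.* – For any $H$, put $u_j=2^{-j}h\sqrt r$ and $\beta_j=(h/u_j)\sqrt{H(u_j)/n}$. The $\beta_j$ are nondecreasing, and $\rho_H^0(h,\beta)\le3\cdot4^{-j}r$ for $\beta\ge\beta_j$. Hence
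$$\Lambda^0_H(r,h)\le6\sum_{j\ge0}4^{-j}r\beta_j\le\frac{12}{h\sqrt n}\int_0^{h\sqrt r}H^{1/2}(u)\,du.\tag{3.3}$$

Apply Theorem 3 with $\eta=1$ and with $Ct$ in place of $t$. Let $H$ be a realization of $H_n$ for which both (2.1) and (2.4) hold. Take $h=\sqrt\sigma\delta/2$ and $a=\delta-h\ge\delta/c$, and let $r\in[\varepsilon/\sigma,1]$ be either bracket in (1.1). By concavity,
$$\psi(h\sqrt r)\le\psi(\delta\sqrt{\sigma r})\le\psi(\delta\sqrt\varepsilon)\sqrt{\sigma r/\varepsilon}=\delta\sqrt{n\varepsilon\sigma r}.$$
Thus (3.3) gives $\Lambda_H^0(r,h)\le24D\sqrt{\varepsilon r}\le24D\sqrt\sigma\,r$.

For $u=\delta\sqrt\varepsilon\,\sigma^{1/4}$ we have $H(u)\le D^2\psi(u)^2/u^2\le D^2n\varepsilon/\sqrt\sigma$. Therefore $\rho_H^0(h)\le(4+2D^2)\sqrt\sigma\,r$. Finally $t/n\le\sigma r$, and (2.2) yields $q(r,h)\le C(1+D)^2\sqrt\sigma\,r$. □

Theorem 3 needs three lemmas. For a partition $\Pi$ of a finite subset of a Hilbert space, let
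$$V(\Pi):=\max_{A\in\Pi}\max_\mu\frac12\sum_{x,y\in A}\mu(x)\mu(y)\|x-y\|^2,$$
where $\mu$ ranges over probability measures on $A$. This is the largest variance of a law carried by one cell. In particular, $V(\Pi)\le R^2$ if each cell lies in a ball of radius $R$.

The first lemma belongs to the information-theoretic approach to Gaussian suprema of Liu [14] and Zadik [17]; see also [18]. We claim no novelty for it, and give a proof because its exact constant is needed. The penalized transport problem below appears in [14]. The Brascamp–Lieb inequality was applied to entropic couplings in [5].

**LEMMA 1.** – *If $T\subset\mathbb R^d$ is finite and $Z$ is standard Gaussian, then*
$$\mathbb E\max_{x\in T}\langle x,Z\rangle\le\int_0^\infty\frac{R(s)}{s^2}\,ds,\qquad R(s):=\min_\Pi\Big\{\log|\Pi|+\frac{s^2}2V(\Pi)\Big\}.$$

*Proof.* – Let $W$ be the left side and $\mu$ the law of a maximizer. Discard the points of $\mu$-measure zero. Let $\Phi(s)$ be the supremum of $\mathbb E\langle X,Z\rangle-I(X;Z)/s$ over couplings with $X\sim\mu$, where $I$ is mutual information. The maximizer gives $\Phi(s)\ge W-s^{-1}\log|T|$. The Gibbs variational inequality gives $\Phi(s)\le s\max_T|x|^2/2$.

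Put $U(z)=\log\sum_x\mu(x)e^{s\langle x,z\rangle-a_x}$, and choose $(a_x)$ to minimize $\mathbb EU(Z)$ subject to $\sum\mu(x)a_x=0$. A minimum exists because $\mathbb EU(Z)\ge\max_x(\log\mu(x)-a_x)$. The first-order conditions say that $e^{s\langle x,z\rangle-a_x-U(z)}$ is the density of a coupling with respect to the product of the marginals. For any coupling, $I(X;Z)-s\mathbb E\langle X,Z\rangle+\mathbb EU(Z)$ is its Kullback divergence from this one. So this coupling is optimal. Denote its mutual information by $I_s$.

For $x\in\mathbb R^d$, let $Q_x$ have Lebesgue density $\exp\{s\langle x,z\rangle-U(z)-|z|^2/2-\chi(x)\}$, where $\chi(x)$ normalizes. For $x\in T$, this is the conditional law of $Z$ given $X=x$. By the Brascamp–Lieb inequality [3], a density whose negative logarithm has Hessian at least the identity has covariance at most the identity. Since $U$ is convex, $\nabla^2\chi\le s^2\,\mathrm{Id}$. Thus
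$$\mathrm{KL}(Q_x\|Q_y)=\chi(y)-\chi(x)-\langle\nabla\chi(x),y-x\rangle\le s^2|x-y|^2/2.$$

Given $\Pi$, let $Q$ be the uniform mixture of the $Q_y$, with $y$ running over the $\mu$-barycenters of the cells. Then $I_s\le\mathbb E\,\mathrm{KL}(Q_X\|Q)\le\log|\Pi|+s^2V(\Pi)/2$. Hence $I_s\le R(s)$.

For $s<s'$, use at $s$ the coupling that is optimal at $s'$. This gives $\Phi(s')-\Phi(s)\le R(s')(1/s-1/s')$. As $R$ is continuous, subdividing $[s,s']$ yields $\Phi(s')-\Phi(s)\le\int_s^{s'}R(y)y^{-2}dy$. Let $s\to0$ and $s'\to\infty$. □

The next proof uses Lindeberg's replacement in a soft maximum, as in [4]. Inflating the Gaussian variance slightly removes the usual additive error.

**LEMMA 2.** – *There is a numerical $\eta_0>0$ with the following property. Let $\mathcal T$ be a finite class of $[0,1]$-valued functions with variances at most $v$. Let $0<\eta\le\eta_0$, $s>0$, $s'=s+\log(4/\eta)$, and*
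$$L_{\mathcal T}(v):=\frac12\int_0^1v\wedge\min_\Pi\Big\{V(\Pi)+\frac{2(\log|\Pi|+s')}{n\beta^2}\Big\}d\beta,$$
*where $\Pi$ ranges over partitions of $\mathcal T\subset L_2(P)$. With probability at least $1-e^{-s}$,*
$$Y:=\max_{g\in\mathcal T}|(P_n-P)g|\le(1+C\eta)L_{\mathcal T}(v)+C\,\frac{\log|\mathcal T|+s'}{n\eta}.$$

*Proof.* – Let $\xi$ be a centered random vector in $[-1,1]^{\mathcal I}$, with $\mathcal I$ finite, and let $G$ be centered Gaussian with the same covariance. Let $\langle\cdot\rangle$ denote averaging with any fixed probability weights on $\mathcal I$. Put $\bar\xi=\xi-\langle\xi\rangle$, $\bar G=G-\langle G\rangle$ and $w=\langle\mathbb E\bar\xi^2\rangle=\langle\mathbb E\bar G^2\rangle$. Then
$$\mathbb E\log\langle e^{\eta\xi}\rangle\le\mathbb E\langle e^{\eta\bar\xi}-1-\eta\bar\xi\rangle\le\tfrac12\eta^2e^{2\eta}w.$$
For $0<\theta\le1$, put $B=\langle e^{\theta\bar G}-1-\theta\bar G\rangle\ge0$. Each coordinate of $\bar G$ has variance at most $4$, so Jensen's inequality gives $\mathbb EB^2\le C\theta^4w$. Therefore
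$$\mathbb E\log\langle e^{\theta G}\rangle=\mathbb E\log(1+B)\ge\mathbb EB-\tfrac12\mathbb EB^2\ge\tfrac12\theta^2(1-C\theta^2)w.$$
For $\theta=\eta(1+2\eta)$ and small $\eta$, it follows that $\mathbb E\log\langle e^{\eta\xi}\rangle\le\mathbb E\log\langle e^{\theta G}\rangle$.

Let $\xi_1,\dots,\xi_n$ be independent copies of $\xi$. In $\mathbb E\log\sum_{j\in\mathcal I}\exp(\eta\sum_i\xi_{ij})$, replace the $\eta\xi_i$ one at a time by independent copies of $\theta G$. Conditioning on the other summands fixes the weights, so no replacement decreases the expectation. Hence
$$\mathbb E\max_j\frac1n\sum_i\xi_{ij}\le\frac{1+2\eta}{\sqrt n}\,\mathbb E\max_jG_j+\frac{\log|\mathcal I|}{n\eta}.\tag{3.4}$$

Take $N=\lceil e^s/\eta\rceil$, so that $2N\le e^{s'}$. Let $\xi$ have coordinates $\pm(g(X^{(l)})-Pg)$, where $g\in\mathcal T$ and $X^{(1)},\dots,X^{(N)}$ are independent with law $P$. The left side of (3.4) is then the expected maximum of $N$ independent copies of $Y$.

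Apply Lemma 1 to $G$, writing the variable of integration as $\beta\sqrt n$. For $\beta\le1$, use the trivial partition, which has $V\le v$, and the partitions into $2N|\Pi|$ cells induced by partitions $\Pi$ of $\mathcal T$. For $\beta>1$, use singletons. This gives $n^{-1/2}\mathbb E\max_jG_j\le L_{\mathcal T}(v)+n^{-1}\log|\mathcal I|$.

Finally, if $y>0$ and $\mathbb P\{Y>y\}>e^{-s}$, then the expected maximum of the copies is at least $y(1-e^{-1/\eta})>y/(1+\eta)$. The lemma follows. □

Let $\mathcal G$ be a class of $[0,1]$-valued functions, separable in the uniform norm. For a finite sequence $x=(x_i)$ in $S$, let $\Gamma(x)$ be the infimum of $R^2+2\log N$ over all covers of $\{(g(x_i))_i:g\in\mathcal G\}$ by $N$ Euclidean balls of radius $R$. Write $X=(X_1,\dots,X_n)$. The symmetrization in the next proof is standard; compare [10, Theorem 11.2].

**LEMMA 3.** – *If $m\ge1$ and $\mathbb P\{\Gamma(X)\le m\}\ge e^{-m}$, then with probability at least $1-e^{-m}$*
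$$\big|\,\|g-g'\|_{L_2(P_n)}-\|g-g'\|_{L_2(P)}\big|\le31\sqrt{m/n}\quad\text{for all }g,g'\in\mathcal G.\tag{3.5}$$

*Proof.* – Deleting coordinates does not increase $\Gamma$. Products of covers show that $\Gamma$ is subadditive under concatenation, and $\Gamma\le1$ on a single point.

We use Talagrand's two-point inequality [16, Theorem 3.1.1]: for measurable $A\subset S^n$ and $d(x)=\min_{y,y'\in A}\#\{i:x_i\notin\{y_i,y_i'\}\}$, the outer probability of $\{d(X)\ge k\}$ is at most $2^{-k}\mathbb P\{X\in A\}^{-2}$. For $A=\{\Gamma\le m\}$ we have $\Gamma\le2m+d$. Hence
$$\mathbb P\{\Gamma(X)\ge12m\}\le2^{-10m}e^{2m}\le e^{-4m}.$$

Suppose that $\Gamma(X)<12m$ and that $k=g-g'$ violates (3.5). Let $X'$ be an independent sample, and let $|\cdot|$ be the Euclidean norm. Since $\operatorname{Var}|k(X')|^2\le nPk^2$, we have $\mathbb E\big(|k(X')|-\sqrt{nPk^2}\big)^2\le1$. So, with conditional probability at least $1/2$,
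$$\Gamma(X,X')<24m\quad\text{and}\quad\big||k(X)|-|k(X')|\big|>29\sqrt m.$$

When $\Gamma(X,X')<24m$, the differences $g-g'$ on the pooled sample are covered by at most $e^{24m}$ balls of radius $10\sqrt m$, with centers $(z,z')\in[-1,1]^{2n}$. On the displayed event, some center satisfies $\big||z|-|z'|\big|>9\sqrt m$.

Condition on the unordered pairs $\{X_i,X_i'\}$, fix such a cover, and swap each pair at random. Since $\sum_i(z_i^2-z_i'^2)^2\le(|z|+|z'|)^2$ for every swap, and $\big||z|^2-|z'|^2\big|=\big||z|-|z'|\big|(|z|+|z'|)$, Hoeffding's inequality bounds the probability for one center by $2e^{-81m/2}$. Thus (3.5) fails with probability at most $e^{-4m}+4e^{-16m}\le e^{-m}$. □

*Proof of Theorem 3.* – It suffices to treat small $\eta$ and to obtain $1+C\eta$ in place of $1+\eta$. Put $s=t+10\log n$ and $s'=s+\log(4/\eta)$. The assumption on $t$ gives $s'+\log n\le(1+\eta)t$. In Steps 1–3, $h$ is fixed.

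*Step 1: a nonrandom net.* Let $\mathcal G$ consist of the functions $g_{f,a}=1\wedge(1-(f-a)/h)_+$, for $f\in\mathcal F$ and $a\in\mathbb R$. Then $\{g_{f,a}=1\}=\{f\le a\}$ and $\{g_{f,a}>0\}=\{f<a+h\}$.

For any single function $f_0$, the family $g_{f_0,a}$ is continuous and monotone in $a$. Its members with empirical means $1/n,2/n,\dots,1$ therefore form an $n^{-1/2}$-net of it in $L_2(P_n)$. Applying this to the centers of a cover of $\mathcal F$, we find that for every $u>0$
$$\mathcal G\text{ is covered by }ne^{H_n(u)}\text{ balls of radius }u/h+n^{-1/2}\text{ in }L_2(P_n).\tag{3.6}$$
In particular, $\Gamma(X)+2s\le Cn\rho_{H_n}(h)$.

Let $m\ge2s$ be the least number with $\mathbb P\{\Gamma(X)+2s\le m\}\ge e^{-s}$, and put $\zeta=m/(n\eta)$. The event $E_0=\{\Gamma(X)+2s\ge m\}$ has probability at least $1-e^{-s}$, and on it
$$\zeta\le C\rho_{H_n}(h)/\eta.\tag{3.7}$$

By Lemma 3, the event $E_1$ on which (3.5) holds has probability greater than $1-e^{-s}$. It therefore contains a sample with $\Gamma<m$. That one sample provides a nonrandom partition of $\mathcal G$ into at most $e^m$ cells of $L_2(P)$-diameter at most $C\sqrt{m/n}$. Let $g^*$ be a fixed representative of the cell of $g$. On $E_1$ we have $Q(g-g^*)^2\le Cm/n$ for both $Q=P$ and $Q=P_n$.

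Put $\phi(y)=1\wedge\big((y-\eta)_+/(1-2\eta)\big)$. Since $(y-\eta)_+\le y^2/(4\eta)$ and $\phi(1-y)=1-\phi(y)$,
$$I_{\{y=1\}}-(y-y')^2/\eta\le\phi(y')\le I_{\{y>0\}}+(y-y')^2/\eta,\qquad y,y'\in[0,1].$$
Let $\tilde g=\phi\circ g^*$ and $\mathcal T=\{\tilde g:g\in\mathcal G\}$. On $E_1$, for $g=g_{f,a}$ and $Q\in\{P,P_n\}$,
$$Q\{f\le a\}-C\zeta\le Q\tilde g\le Q\{f<a+h\}+C\zeta.\tag{3.8}$$

*Step 2: localization.* Write $L=L_{\mathcal T}$. This function is nondecreasing and subadditive. Since $s'\le m$, the partition into singletons gives
$$L(x)\le2\sqrt{xm/n}\le\eta x+\zeta.\tag{3.9}$$
Apply Lemma 2 to the subclasses of $\mathcal T$ with variance at most $j/n$, for $j=1,\dots,n$. On an event $E_2$ of probability at least $1-ne^{-s}$, every $\tilde g\in\mathcal T$ satisfies
$$\Delta:=|(P_n-P)\tilde g|\le(1+C\eta)L(\operatorname{Var}_P\tilde g)+C\zeta.$$

Work on $E_1\cap E_2$. Let $(Q,Q')$ be $(P,P_n)$ in either order, and suppose that $Q\{f<a+h\}\le r$. Then $Q\tilde g\le r+C\zeta$ for $g=g_{f,a}$.

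If $Q'\tilde g\le r$, then (3.8) gives $Q'\{f\le a\}\le r+C\zeta$. Otherwise both means of $\tilde g$ lie within $\Delta+C\zeta$ of $r$. With $v=r(1-r)$, this implies
$$\operatorname{Var}_P\tilde g\le P\tilde g\,(1-P\tilde g)\le v+\Delta+C\zeta.$$
By subadditivity and (3.9), $\Delta\le(1+C\eta)(L(v)+\eta\Delta)+C\zeta$. Solve for $\Delta$ and use (3.8) again. In both cases we obtain
$$Q'\{f\le a\}\le r+q_0(r,h),\qquad q_0(r,h):=(1+C\eta)L(v)+C\zeta.$$
The number $q_0(r,h)$ is nonrandom.

*Step 3: return to the observed entropy.* The function $\phi$ is $(1-2\eta)^{-1}$-Lipschitz. So on $E_1$, for all $g,g'\in\mathcal G$,
$$P(\tilde g-\tilde g')^2\le(1+C\eta)P_n(g-g')^2+C\zeta.$$
Choose one preimage in $\mathcal G$ for each element of $\mathcal T$, and group the elements according to the balls in (3.6). Since $V$ is defined through pairwise distances, the resulting partition satisfies
$$\log|\Pi|\le H_n(u)+\log n,\qquad V(\Pi)\le(1+C\eta)u^2/h^2+C\zeta.$$
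This holds for every $u$, and $s'+\log n\le(1+\eta)t$. Hence $L(v)\le(1+C\eta)\Lambda_{H_n}(v,h)+C\zeta$. By (3.7), on $E_0\cap E_1$,
$$q_0(r,h)\le B(r,h):=(1+C\eta)\Lambda_{H_n}(r(1-r),h)+C\rho_{H_n}(h)/\eta.$$

*Step 4: uniformity in $h$.* Let $Z(r,h)\in[0,1]$ be the least nonnegative number that can replace $q(r,h)$ in (2.3) for all $f$ and $a$. For each fixed $(r,h)$, we have shown that $Z\le q_0\le B$ outside an event of probability at most $\epsilon=(n+2)e^{-s}$. Both $Z$ and $B$ are nonincreasing in $h$.

Put $q_1=1\wedge(\lceil nq_0\rceil/n)$, and fix $r,z\in\{0,1/n,\dots,1\}$. As $h$ ranges over the nonrandom set $\{h:q_1(r,h)=z\}$, the events $\{Z(r,h)>z\}$ form a monotone family, and each has probability at most $\epsilon$. So their union has probability at most $\epsilon$. The same is true of the events $\{B(r,h)<z-1/n\}$.

Thus, outside an event of probability at most $2(n+1)^2\epsilon\le e^{-t}$, we have $Z\le q_1\le B+1/n$ for all $h$ and all $r$ in the grid. For arbitrary $r$, put $r'=\lceil nr\rceil/n$ and $q(r,h)=q_1(r',h)+1/n$. Then
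$$Z(r,h)\le Z(r',h)+1/n\le q(r,h)\le B(r,h)+C/n.$$
Since $1/n\le\rho_{H_n}(h)$, the theorem follows. □

## 4. Applications to learning problems and examples

In binary classification the observations are pairs $(x,y)$ with $y=\pm1$. Take $\mathcal F$ to be the class of margins $f(x,y)=yg(x)$ of the available classifiers $g$, so that $F_f(0)$ is the generalization error. Setting $a=0$ in Theorem 3 gives the following bound.

**COROLLARY 1.** – *For $\eta,t$ as in Theorem 3, with probability at least $1-e^{-t}$, for all $f\in\mathcal F$ and $\delta>0$,*
$$F_f(0)\le r+(1+\eta)\Lambda_{H_n}\big(r(1-r),\delta\big)+C\rho_{H_n}(\delta)/\eta,\qquad r=F_{n,f}(\delta).$$

For $\gamma'\in(0,2)$, let $\delta_n(\gamma';f)=\sup\{\delta>0:F_f(\delta)\le\varepsilon_{n,\gamma'}(\delta)\}$, and define $\hat\delta_n(\gamma';f)$ in the same way from $F_{n,f}$. The convergence of their ratio to $1$ was proved in [12] for $\alpha<2$. For classes bounded above, we obtain it for all $\alpha$, with a rate.

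**COROLLARY 2.** – *Suppose that $f\le1$ for all $f\in\mathcal F$, and that for every $n$ condition (1.2) holds with probability at least $1/2$. If $\gamma<\gamma'<2$, then almost surely*
$$\sup_{f\in\mathcal F}\Big|\frac{\hat\delta_n(\gamma';f)}{\delta_n(\gamma';f)}-1\Big|=O\Big(\omega\big(n^{-(\gamma'-\gamma)/2}\big)\Big).$$

*Proof.* – Both margins lie in $(0,1]$. Put $\sigma=n^{-(\gamma'-\gamma)/2}$. For $\delta\le1$ we have $n^{\gamma/2-1}\le\varepsilon_{n,\gamma}(\delta)\le\sigma\varepsilon_{n,\gamma'}(\delta)$. By Theorem 1 with $t=2\log n$ and the Borel–Cantelli lemma, (1.1) eventually holds for all such $\delta$.

Let $c'=c^{1\vee(1/\gamma')}$. If $\delta<\hat\delta_n$, then $F_f(\delta/c')\le c\,\varepsilon_{n,\gamma'}(\delta)\le\varepsilon_{n,\gamma'}(\delta/c')$. Hence $\delta_n\ge\hat\delta_n/c'$. The reverse comparison is symmetric. □

We turn to lower bounds. The first construction is a set-valued analogue of Derrida's generalized random energy model [7].

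**PROPOSITION 1.** – *For $\eta\in(0,1)$ there is $C_\eta$ with the following property. Let $H$ be nonincreasing, $t\ge0$, $a\in\mathbb R$, $h>0$, $r\in(0,1)$ and $v=r(1-r)$. Suppose that*
$$z:=(1-\eta)\Lambda_H(v,h)-C_\eta\Big(\rho_H(h)+\sqrt{v\log n/n}\Big)>0.$$
*Then there are $P$ and a finite class $\mathcal F$ of $\{a,a+h\}$-valued functions, all with $F_f(a)=r$, such that for either sign*
$$\mathbb P\Big\{H_n\le H\ \text{ and }\ \max_{f\in\mathcal F}\pm\big(F_{n,f}(a)-r\big)\ge z\Big\}\ge(1-1/n)e^{-t}.$$

For these functions $\{f<a+h\}=\{f\le a\}$. Also, $\sqrt{2vt/n}\le\Lambda_H+\rho_H$ always holds. So Theorem 3 and Proposition 1 agree to first order whenever $\log n=o(t)$ and $\rho_H=o(\Lambda_H)$.

*Proof.* – We may rescale to $h=1$, assume $\eta\le1/4$, and prove the claim with $1-4\eta$ in place of $1-\eta$. Write $\rho=\rho_H(1)$, $\Lambda=\Lambda_H(v,1)$ and $\nu=1+\eta$. From $z>0$ and (2.2),
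$$v\ge C_\eta^2\rho,\qquad n\rho\ge(\log n)\vee2t.$$
In particular, a large $C_\eta$ forces $n$ to be large in terms of $\eta$.

*Step 1: the levels.* Define
$$I(\beta)=\tfrac12\beta^2\big[v\wedge\nu^{-2}\rho_H(1,\beta)\big],\qquad\ell(w)=\sup_{0<\beta\le1}\{I(\beta)-\beta^2w/2\}.$$
The function $\ell$ is convex and nonincreasing. It satisfies $\ell(v)=0$, $\ell(0)\le\rho/2$ and $n\ell(w)\le H(\nu\sqrt w)+t$.

Let $w_k=v\nu^{-k}$ for $0\le k\le K$, where $K$ is the last index with $w_K\ge15\eta^{-3}\rho$. Then $K\le\log n/\log\nu$, so $3(K+2)^2\le n$. For $1\le k\le K$, put
$$d_k=w_{k-1}-w_k,\qquad\lambda_k=n\big(\ell(w_k)-\ell(w_{k-1})\big),\qquad\beta_k=\sqrt{2\lambda_k/(nd_k)}.$$
By convexity the $\beta_k$ are nondecreasing. Hence
$$I(\beta)\le\min_{0\le k\le K}\{\ell(w_k)+\beta^2w_k/2\}=\tfrac12\beta^2w_K+\tfrac12\sum_{k=1}^Kd_k(\beta\wedge\beta_k)^2.$$
Dividing by $\beta^2$ and integrating over $(0,1)$ gives
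$$\nu^{-2}\Lambda\le w_K+\sum_{k=1}^K\sqrt{2\lambda_kd_k/n}.\tag{4.1}$$

Let $t_k=[t\wedge n\ell(w_k)]-[t\wedge n\ell(w_{k-1})]$ and $N_k=\lfloor e^{\lambda_k-t_k}\rfloor\ge1$. Then $\sum t_k\le t$ and
$$\log(N_1\cdots N_k)\le(n\ell(w_k)-t)_+\le H(\nu\sqrt{w_k})\wedge(n\rho/2).\tag{4.2}$$
Add a last level with $w_{K+1}=\lambda_{K+1}=t_{K+1}=0$, $d_{K+1}=w_K$ and $N_{K+1}=1$.

*Step 2: the class.* Put $\mu_k=r^2/(r-w_k)$, which decreases from $\mu_0=1$ to $\mu_{K+1}=r$. Take a rooted tree in which each node of level $k-1$ has $N_k$ children. Let $P$ be the law of independent percolation on this tree, an edge into level $k$ being open with probability $\pi_k=\mu_k/\mu_{k-1}$.

For a node $y$ of level $k$, let $A_y$ be the event that the path to $y$ is open, so that $P(A_y)=\mu_k$. Put $g_y=(r/\mu_k)I_{A_y}$. The class $\mathcal F$ consists of the functions $a+1-g_y$ with $y$ a leaf.

If $y$ has level $j$ and $y'$ is its ancestor of level $k\le K$, then $P(g_y-g_{y'})^2=w_k-w_j\le w_k$. Let $E$ be the event that $P_n(g_y-g_{y'})^2\le\nu w_k$ for all such pairs, and that $|P_n(A_y)/P(A_y)-1|\le\eta$ for all nodes. Chernoff's bounds and (4.2) give
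$$\mathbb P(E^c)\le3(K+2)^2e^{n\rho/2-5n\rho}\le n^{-2}e^{-t}.$$

On $E$ we have $H_n\le H$, by (4.2) and the monotonicity of $H$. Indeed, if $u^2\ge\nu w_0$, use the root as the only center. If $\nu w_k\le u^2<\nu^2w_k$ with $1\le k\le K$, use the nodes of level $k$. If $u^2<\nu w_K$, use all the leaves.

*Step 3: a leaf with a large deviation.* Fix a sign. Descend from the root, always choosing a child that maximizes $\pm P_n(A_y)$. At step $k$, condition on the edges down to level $k-1$ in all $n$ observations. Write the current count $nP_n(A_y)$ as $m=\theta n\mu_{k-1}$, and suppose that $|\theta-1|\le\eta$. The counts of the children are independent binomial variables with parameters $(m,\pi_k)$. Their variance is
$$s^2=\theta nd_k\mu_k^2/r^2\ge\eta^{-2}(2\lambda_k\vee\log n).$$
Put $x=(1-\eta)\sqrt{2\lambda_k}-4\sqrt{\log n}$. We claim that, with conditional probability at least $(1-n^{-2})e^{-t_k}$, the chosen count $Y$ satisfies
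$$\pm(Y-m\pi_k)\ge s\big(x-4\sqrt{\log n}\big).\tag{4.3}$$

If $x<0$, this follows from Bernstein's inequality for one child. If $x\ge0$, choose an integer $j$ with $\pm(j-m\pi_k)\in[sx,sx+1]$. Then $|j-m\pi_k|\le s(x+1)\le\eta s^2$. The binary relative entropy $\mathrm{kl}(y,\pi_k)$ has second derivative $1/(y(1-y))$ in $y$, so
$$m\,\mathrm{kl}(j/m,\pi_k)\le\frac{(x+1)^2}{2(1-\eta)}\le\tfrac12\big(\sqrt{2\lambda_k}-3\sqrt{\log n}\big)^2\le\lambda_k-\tfrac92\log n.$$
A given child has count $j$ with probability at least $(m+1)^{-1}e^{-m\,\mathrm{kl}(j/m,\pi_k)}\ge2ne^{-\lambda_k}$. Since $N_k\ge\frac12e^{\lambda_k-t_k}$, some child has this count with probability at least $1-\exp(-ne^{-t_k})\ge(1-e^{-n})e^{-t_k}$. This proves the claim.

Call a step successful if $|\theta-1|>\eta$ or (4.3) holds. With probability at least $(1-(K+2)n^{-2})e^{-t}$, all steps succeed and $E$ occurs. In that case (4.3) holds at every step. The increment of $P_ng_y$ at step $k$ is $r(Y-m\pi_k)/(n\mu_k)$, and $rs/(n\mu_k)=\sqrt{\theta d_k/n}$. At the final leaf, therefore,
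$$\pm(P_n(A_y)-r)\ge(1-\eta)^2\sum_k\sqrt{2\lambda_kd_k/n}-16\sum_k\sqrt{d_k\log n/n}.$$
It remains to use (4.1), $w_K\le30\eta^{-3}\rho$ and $\sum_k\sqrt{d_k}\le C\sqrt v/\eta$. □

**PROPOSITION 2.** – *Let $\alpha\le2$, $D>0$ and $0<\kappa<1$, and let $\sigma$ be small enough. For all large $n$ there are $P$, $\mathcal F$ and $\delta$, with $\varepsilon=\varepsilon_{n,\gamma}(\delta)$ independent of $n$, such that the following has probability at least $1-2/n$: condition (1.2) holds, and each inequality in (1.1) with $c=1+\kappa\omega(\sigma)$ fails for some $f\in\mathcal F$.*

*Proof.* – Choose $r,\eta\in(0,1)$ with $(1-\eta)(1-r)\kappa^{-2/p}>1$. Put $\tau=c-1$, and define $\delta$ by $\varepsilon_{n,\gamma}(\delta)=\sigma r/c^2$. Apply Proposition 1 with $H(u)=D^2u^{-\alpha}$, $t=0$, $a=\delta/c$ and $h=\tau\delta$. Note that $a<\delta<a+h$.

With $x=b\sigma c^{-2}\tau^{-\gamma}$, concavity and (3.1) give
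$$z/r\ge(1-\eta)(1-r)J(x)-C_\eta x-C_\eta\sqrt{\log n/(nr)}.$$
By (3.2), $z>\tau r$ for small $\sigma$ and all large $n$. The two signs in Proposition 1 then violate the two inequalities, because $c[(r-z)\vee r/c^2]<r$ and $r+z>cr$. □

*Remark.* – The optimal constant is the same if the centers of the balls must belong to the class. Add to $\mathcal F$ the functions attached to the inner nodes. On $E$, this raises the entropy bound by at most $\log(K+2)$, and only for $u<h$. In Proposition 2, $K$ is bounded and $h\to0$, so $D$ changes by a factor $1+o(1)$.

The class in Proposition 2 depends on $n$. The last example is a fixed class that satisfies the entropy bound at all sample sizes, as required in [12]. It is a variant of the familiar class of all subsets of a countable set [8].

**PROPOSITION 3.** – *For each $\alpha>0$ there are $P$, a uniformly bounded class $\mathcal F$ and $\kappa>0$ such that:*

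(i) *$H_n(u)\le D_n^2u^{-\alpha}$ for all $u$ and $n$, with $\sup_n\mathbb ED_n<\infty$;*

(ii) *for every sufficiently small $\sigma$, if $\varepsilon=\varepsilon_{n,\gamma}(\delta)=\sigma/8$ and $c=1+\kappa\omega(\sigma)$ (with $D=1$ in $\omega$), then each inequality in (1.1) fails for some $f\in\mathcal F$ with probability tending to $1$.*

*Proof.* – Let $P$ be Lebesgue measure on $(0,1]$. For $h\in\{1,\frac12,\frac14,\dots\}$ and $i\ge1$, put $B_{h,i}=\{x:\lfloor(h^2x)^{-\alpha/2}\rfloor=i\}$. Let $\mathcal F$ consist of all functions $y-hI_A$, where $y\in[0,1]$ is rational and $A$ is a finite union of sets $B_{h,i}$ with this $h$.

(i) Let $R_n\ge1$ be the supremum of $P_n((0,x])/x$ over $n^{-2/\alpha}\le x\le1$. Given $u\le1$, round $y$ down to a multiple of $u$, and drop the term $hI_A$ if $h\le u$.

If $h>u\ge n^{-1/\alpha}$, remove from $A$ the sets with $i>u^{-\alpha}$. They lie in $(0,u^2/h^2]$, so this costs at most $u\sqrt{R_n}$ in $L_2(P_n)$. If $u<n^{-1/\alpha}$, note instead that $A$ has at most $2^n\le2^{u^{-\alpha}}$ possible traces on the sample.

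Thus $H_n(2u\sqrt{R_n})\le C_\alpha u^{-\alpha}$ for $u\le1$. Since $H_n(1)=0$, we may take $D_n=C_\alpha R_n^{\alpha/4}$. The process $P_n((0,x])/x$ is a martingale as $x$ decreases. Doob's maximal inequality gives $\mathbb P\{R_n>y\}\le1/y$, which suffices for $\alpha\le2$. For $\alpha>2$, use Doob's moment inequality at $x=1/n$, where the martingale is binomial with parameters $(n,1/n)$.

(ii) Implicit constants below depend only on $\alpha$. Put $\tau=c-1$, and note that $\delta\to0$. Take a dyadic $h\in[2\tau\delta,4\tau\delta)$ and a rational $y\in(\delta,c\delta]$. For $f=y-hI_A$ we then have $\{f\le\delta/c\}=\{f\le\delta\}=A$.

Let $x=\varepsilon_{n,\gamma}(h)\asymp\sigma\tau^{-\gamma}$ and $i_0=\lceil2^{\alpha/2}h^{-\alpha}\rceil\asymp nx^{1+\alpha/2}$. The set $A_0=\bigcup_{i<i_0}B_{h,i}$ has measure at least $1/2$. For $i_0\le i\le nx$ we have $nP(B_{h,i})\asymp(nx/i)^{1+2/\alpha}\ge1$. Define
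$$\Delta_\pm=\sum_{i_0\le i\le nx}\big((P_n-P)(B_{h,i})\big)_\pm.$$
Comparison of second and fourth binomial moments shows that each summand has mean at least a constant times $\sqrt{P(B_{h,i})/n}$. For small $x$ and large $n$, it follows that
$$\mathbb E\Delta_\pm\gtrsim\frac1n\sum_{i_0\le i\le nx}(nx/i)^{1/2+1/\alpha}\asymp J(x).$$
By (3.2), we can fix $\kappa$ so small that $\mathbb E\Delta_\pm\ge2\tau$ for all small $\sigma$ and large $n$. The Efron–Stein inequality gives $\operatorname{Var}\Delta_\pm\le C/n$.

Let $A$ be the union of $A_0$ and the sets that contribute to $\Delta_\pm$. With probability tending to $1$, we have $\pm(P_n-P)(A)>\tau$ and $P(A)\wedge P_n(A)>1/8=\varepsilon/\sigma$. The two signs violate the two inequalities in (1.1). □

In Propositions 2 and 3 the level $\varepsilon$ does not depend on $n$, so $t$ may tend to infinity while the failure probability tends to $1$. Hence no prefactor $A(\sigma)$ permits a better $c(\sigma)$. In the range $\alpha<2$ considered in [12], the best exponent is $\lambda=1/2$, whatever growth is allowed for $A(\sigma)$.

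## REFERENCES

[1] N. Alon, S. Hanneke, S. Moran, T. Waknine, Uniform convergence at optimal rate and scale, arXiv:2610.24336, 2026.

[2] P. Bartlett, O. Bousquet, S. Mendelson, Local Rademacher complexities, Ann. Statist. 33 (2005) 1497–1537.

[3] H.J. Brascamp, E.H. Lieb, On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation, J. Funct. Anal. 22 (1976) 366–389.

[4] S. Chatterjee, A simple invariance theorem, arXiv:math/0508213, 2005.

[5] S. Chewi, A.-A. Pooladian, An entropic generalization of Caffarelli's contraction theorem via covariance inequalities, C. R. Math. 361 (2023) 1471–1482.

[6] C. Cortes, M. Mohri, A.T. Suresh, Relative deviation margin bounds, arXiv:2006.14950, 2020.

[7] B. Derrida, A generalization of the random energy model which includes correlations between energies, J. Physique Lett. 46 (1985) 401–407.

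[8] R.M. Dudley, Uniform Central Limit Theorems, Cambridge University Press, 1999.

[9] E. Giné, V. Koltchinskii, Concentration inequalities and asymptotic results for ratio type empirical processes, Ann. Probab. 34 (2006) 1143–1216.

[10] L. Györfi, M. Kohler, A. Krzyżak, H. Walk, A Distribution-Free Theory of Nonparametric Regression, Springer, 2002.

[11] M.M. Høgsgaard, Tight generalization bound for AdaBoost, arXiv:2607.26838, 2026.

[12] V. Koltchinskii, Bounds on margin distributions in learning problems, Ann. Inst. H. Poincaré Probab. Statist. 39 (2003) 943–978.

[13] V. Koltchinskii, D. Panchenko, Empirical margin distributions and bounding the generalization error of combined classifiers, Ann. Statist. 30 (2002) 1–50.

[14] J. Liu, Simple and sharp generalization bounds via lifting, arXiv:2508.18682, 2025; Two-sided bounds for entropic optimal transport via a rate-distortion integral, arXiv:2604.14061, 2026.

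[15] A. Rakhlin, K. Sridharan, A. Tsybakov, Empirical entropy, minimax regret and minimax risk, Bernoulli 23 (2017) 789–824.

[16] M. Talagrand, Concentration of measure and isoperimetric inequalities in product spaces, Publ. Math. IHÉS 81 (1995) 73–205.

[17] I. Zadik, A Bayesian proof and interpretation of Talagrand's majorizing measure theorem, arXiv:2605.30321, 2026.

[18] Integrated minimum mean-square error and entropic optimal transport, preprint, arXiv:2612.49174.
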